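# On second order minimax error probabilities in partial linear models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the probability that an estimator of the scalar coefficient in a Gaussian partial linear model errs by at least $\varepsilon$. The linear regressor is deterministic and bounded, the nonparametric regressor is uniformly distributed, and the centered nuisance function lies in a known Sobolev ball. For the quadratic risk, Golubev and Härdle showed that the second order minimax term is Pinsker's risk. We find the exact second order term of the minimax error probability for all $\varepsilon$ from $1/n$ up to any fixed proper fraction of a threshold of order one. It agrees with Pinsker's risk if and only if $\varepsilon\to0$. For fixed $\varepsilon$ it is larger by an explicit factor, and Pinsker's weights have to be replaced by a new filter. One estimator, whose penalty is chosen from the observed imbalance of the design, attains the bound throughout this range. Above the threshold the nuisance function lowers the exponential rate itself.

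*Mathematics Subject Classification.* Primary 62G05; secondary 62G20, 60F10.

*Key words and phrases.* Second order minimax risk, large deviations, Pinsker's filter, penalized least squares.

## 1 Introduction

Suppose that a parameter $\theta\in\mathbf R$ is to be recovered from the pairs $(X_i,Y_i)$, where

$$Y_i=\theta Z_i+m(X_i)+\xi_i,\qquad i=1,\dots,n. \tag{1}$$

The $\xi_i$ are $\mathcal N(0,1)$, the $X_i$ are uniform on $[0,1]$, and all these variables are independent. The known numbers $Z_i$ may depend on $n$ and satisfy

$$\frac1n\sum_{i=1}^nZ_i^2=1,\qquad \max_i|Z_i|\le C_0. \tag{2}$$

An example is the balanced two-sample design, where half of the $Z_i$ equal $1$ and the others equal $-1$. The unknown function $m$ belongs to

$$W=\Big\{m:\ \int_0^1\{m^{(\beta)}(x)\}^2dx\le L,\quad\int_0^1m(x)\,dx=0\Big\},$$

where the integer $\beta\ge1$ and $L>0$ are fixed and known. These assumptions hold throughout the paper. Other known scales of the noise and of $Z$ reduce to this case by a change of units.

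Golubev and Härdle (1997, 2000, 2002) proved that the minimax quadratic risk for $\theta$ is $n^{-1}[1+\{1+o(1)\}\Delta_n]$. Here

$$\Delta_n=(2\beta+1)L\Big\{\frac{\beta}{(\beta+1)(2\beta+1)\pi nL}\Big\}^{2\beta/(2\beta+1)}$$

is the risk of Pinsker (1980) for estimating $m$. The bound is attained by penalized least squares with Pinsker's weights. This suggests that the best estimator behaves like a Gaussian variable with variance $(1+\Delta_n)/n$. Our aim is to determine how far into the tails such a statement can be carried.

Let $T(u)=\mathbf P\{|\mathcal N(0,1)|\ge u\}$. We define the error probability $R_n$ and the *second order risk* $r_n$ of an estimator by

$$R_n(\widehat\theta,\varepsilon)=\sup_{\theta\in\mathbf R}\sup_{m\in W}\mathbf P\{|\widehat\theta-\theta|\ge\varepsilon\}=T\Big(\varepsilon\sqrt{n/\{1+r_n(\widehat\theta,\varepsilon)\}}\Big). \tag{3}$$

The probability is over both the design and the noise. If $m$ were known, the least value of $r_n$ would be zero. For fixed $\varepsilon$, a second order risk of order $\Delta_n$ multiplies the error probability by a factor that is exponential in $n^{1/(2\beta+1)}$.

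We exhibit a threshold $\varepsilon_n^*\in[c,1]$, $c>0$, and an explicit strictly increasing function $K$ with $K(0)=1$, such that for each $\gamma\in(0,1)$

$$\inf_{\widehat\theta}r_n(\widehat\theta,\varepsilon)=\{1+o(1)\}K(\varepsilon^2)\Delta_n\quad\text{uniformly in}\quad n^{-1}\le\varepsilon\le(1-\gamma)\varepsilon_n^*. \tag{4}$$

For the balanced design $\varepsilon_n^*=1$. For $\varepsilon\ge(1+\gamma)\varepsilon_n^*$, with $\varepsilon$ bounded, even the first order exponent $n\varepsilon^2/2$ is unattainable. The reason for both effects is that very large errors come mostly from designs in which $Z$ happens to be correlated with smooth functions of $X$.

The exact second order bounds of Dalalyan, Golubev and Tsybakov (2006) and Castillo (2007) for other semiparametric models also concern the quadratic risk. For error probabilities, Puhalskii and Spokoiny (1998) developed a general theory of the leading exponent, and Ermakov (2012, 2025) obtained efficiency bounds for moderate deviations. Ma, Verchand and Samworth (2024) determine minimax quantiles in many models up to constant factors. These results do not give the term in (4). The theory of Donoho (1994) applies to (1) conditionally on the $X_i$, and we use it on exceptional designs. It lets the worst function $m$ depend on the realized design, which (3) does not allow.

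Section 2 contains the lower bound and the threshold. Section 3 gives the matching upper bound and shows that Pinsker's weights miss it. In Section 4 we construct an estimator that does not depend on $\varepsilon$. The proofs are in Section 5.

## 2 A lower bound

We use the basis described in Section 2 of Golubev and Härdle (1997). It is an orthonormal basis $\psi_1,\psi_2,\dots$ of the centered functions in $L_2[0,1]$ such that

$$\int_0^1\{m^{(\beta)}\}^2=\sum_k\omega_k^2\nu_k^2\quad\text{for}\quad m=\sum_k\nu_k\psi_k .$$

For $k<\beta$ the function $\psi_k$ is a polynomial of degree $k$ and $\omega_k=0$. The other $\omega_k$ are positive and nondecreasing, and $\omega_k\sim(\pi k)^\beta$.

For $t\in[0,1)$ and $x\in[0,1]$ put

$$v=\sqrt{1-t+tx^2},\qquad h(t,x)=\frac{1-x^2}{1+xv},\qquad\rho(t,x)=\frac{x\,h(t,x)}{v}, \tag{5}$$

and let $h=\rho=0$ for $x>1$. Thus $h(0,x)=[1-x]_+$ is Pinsker's filter, while $h(t,x)\to[1-x^2]_+/(1+x^2)$ as $t\to1$. Define

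$$J(t)=\int_0^1\rho(t,y^\beta)\,dy,\qquad K(t)=\Big\{\frac{J(t)}{J(0)}\Big\}^{2\beta/(2\beta+1)},\qquad \mu_t=\Big\{\frac{J(t)}{\pi nL}\Big\}^{\beta/(2\beta+1)}. \tag{6}$$

We have $J(0)=\beta/\{(\beta+1)(2\beta+1)\}$, so that $(2\beta+1)L\mu_t^2=K(t)\Delta_n$. The function $K$ is bounded. For $\beta=1$ it increases from $1$ to $(3\pi-6)^{2/3}\approx2.27$.

**Theorem 1** *For every $\gamma\in(0,1)$, uniformly in $n^{-1}\le\varepsilon\le1-\gamma$,*

$$\inf_{\widehat\theta}r_n(\widehat\theta,\varepsilon)\ge\{1+o(1)\}K(\varepsilon^2)\Delta_n .$$

Pinsker's argument uses a Gaussian prior that concentrates near the boundary of $W$. For fixed $\varepsilon$ our Gaussian prior concentrates strictly inside $W$, and we condition it on the rare event that $m$ is near the boundary. The probability of this event enters the constant.

To describe the threshold, put

$$\Phi_n(\varepsilon,m)=\frac1n\sum_{i=1}^n\log\int_0^1e^{\varepsilon Z_im(x)-m^2(x)/2}dx,\qquad\Phi_n(\varepsilon)=\sup_{m\in W}\Phi_n(\varepsilon,m).$$

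The function $\Phi_n$ is convex and $0\le\Phi_n(\varepsilon)\le\varepsilon^2/2$. Let $\varepsilon_n^*=\sup\{\varepsilon\ge0:\Phi_n(\varepsilon)=0\}$.

**Theorem 2** *(a) We have $c\le\varepsilon_n^*\le1$, where $c>0$ depends only on $\beta,L,C_0$. If $n^{-1}\sum_ie^{sZ_i}\le e^{s^2/2}$ for all real $s$, as for the balanced design, then $\varepsilon_n^*=1$.*

*(b) Uniformly over bounded sets of $\varepsilon>0$,*

$$\log\inf_{\widehat\theta}R_n(\widehat\theta,\varepsilon)=-n\varepsilon^2/2+n\Phi_n(\varepsilon)+O(\sqrt n).$$

*(c) For every $\gamma>0$ there is $c_\gamma>0$, not depending on $n$, such that $\Phi_n(\varepsilon)\ge c_\gamma$ for $\varepsilon\ge(1+\gamma)\varepsilon_n^*$.*

Part (b) is a two-point formula of the kind found by Puhalskii and Spokoiny (1998). We prove it directly because we need the remainder. A sub-Gaussian condition like the one in (a) plays a similar part for spiked matrices in Perry, Wein, Bandeira and Moitra (2018).

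**Remark 1.** The threshold can be less than one. If $Z_i\equiv1$, then $\Phi_n(1,sm)=-s^3\int m^3/3+O(s^4)$, which is positive for small $s>0$ when $\int m^3<0$.

## 3 An upper bound

For a finitely supported sequence of weights $h_k\in[0,1]$, consider the penalized least squares estimator

$$\widehat\theta_h=\arg\min_\theta\min_\nu\Big\{\sum_{i=1}^n\Big(Y_i-\theta Z_i-\sum_{h_k>0}\nu_k\psi_k(X_i)\Big)^2+n\sum_{h_k>0}(h_k^{-1}-1)\nu_k^2\Big\}.$$

This is the estimator of Golubev and Härdle without their auxiliary penalty on $\theta$. We shall use the weights

$$h_k^t=h(t,\mu_t\omega_k). \tag{7}$$

Fix an integer $N\asymp n^{1/(2\beta+1)}$ such that all weights under consideration vanish for $k>N$. For $k,l\le N$ put

$$\zeta_k=\frac1{\sqrt n}\sum_{i=1}^nZ_i\psi_k(X_i),\qquad G_{kl}=\frac1n\sum_{i=1}^n\psi_k(X_i)\psi_l(X_i).$$

The vector $\zeta$ measures the imbalance of the design. With the operator norm for matrices, let

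$$\ell=\sqrt n\log n,\qquad\eta=\sqrt{N\ell/n},\qquad\mathcal B=\{\|G-I\|\le\eta,\ \|\zeta\|^2\le\ell\}.$$

Since $N=O(n^{1/3})$, we have $\eta\to0$.

Outside $\mathcal B$ we use a linear estimator of the type studied by Donoho (1994). Write $m(X)=(m(X_1),\dots,m(X_n))^T$. The set $\mathcal M=\{m(X):m\in W\}$ is convex and symmetric. It is closed, being the sum of a subspace and a compact set. For $s>0$ let $\bar g$ be the Euclidean projection of $sZ$ on $\mathcal M$, and put

$$\bar w=sZ-\bar g,\qquad\bar\theta_s=\bar w^TY/\bar w^TZ,$$

with $\bar\theta_s=0$ if $\bar w=0$. Finally, let

$$\widetilde\theta_t=\widehat\theta_{h^t}\ \text{ on }\mathcal B,\qquad\widetilde\theta_t=\bar\theta_{\varepsilon_n^*}\ \text{ outside }\mathcal B. \tag{8}$$

**Theorem 3** *For every $\gamma\in(0,1)$, uniformly in $n^{-1}\le\varepsilon\le(1-\gamma)\varepsilon_n^*$,*

$$r_n(\widetilde\theta_{\varepsilon^2},\varepsilon)\le\{1+o(1)\}K(\varepsilon^2)\Delta_n .$$

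Theorems 1 and 3 give (4). They can be read as a statement about confidence intervals. Let $T(u_\alpha)=\alpha\le1/2$ and $u_\alpha\le(1-\gamma)\varepsilon_n^*\sqrt n$. Since $R_n$ is monotone in $\varepsilon$, the least half-length of a fixed-length interval with uniform coverage $1-\alpha$ is

$$\frac{u_\alpha}{\sqrt n}\Big[1+\frac{1+o(1)}2K\Big(\frac{u_\alpha^2}n\Big)\Delta_n\Big].$$

For the balanced design this covers all $\alpha$ between $e^{-(1-\gamma)n/2}$ and $1/2$.

The next result shows that the shape of the filter has to change. Adjusting the constant in Pinsker's bandwidth is not enough.

**Theorem 4** *Fix $\varepsilon\in(0,1)$ and let $h_k=[1-\mu\omega_k]_+$ with $\mu\asymp\mu_0$. Then $\liminf_n r_n(\widehat\theta_h,\varepsilon)/\Delta_n\ge K_P(\varepsilon^2)$, where*

$$K_P(t)=(1-t)^{-1/(2\beta+1)}\Big[\frac{-1}{2\beta tJ(0)}\int_0^1\log\{1-t(1-y^\beta)^2\}\,dy\Big]^{2\beta/(2\beta+1)}.$$

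*Moreover $K_P(t)>K(t)$ for $0<t<1$, and $K_P(t)/K(t)\to\infty$ as $t\to1$.*

## 4 An adaptive estimator

The estimator of Theorem 3 depends on $\varepsilon$. In some problems dependence on the confidence level cannot be avoided, see Devroye, Lerasle, Lugosi and Oliveira (2016). Here it can, because errors of different sizes come from different designs.

The proof of Theorem 1 indicates that $\zeta_k$ has variance close to $1/(1-th_k^t)$ on the designs responsible for errors of size $\sqrt t$. We therefore choose $t$ by matching these variances. Put

$$S(t)=\sum_{k=1}^N(h_k^t)^2\Big\{\zeta_k^2-\frac1{1-th_k^t}\Big\}.$$

Fix $\gamma\in(0,1)$ and divide $[0,1-\gamma]$ into $\lceil\log n\rceil$ equal parts. Let $t^*$ be the first point of this grid, starting from $0$, at which $S(t)\le\gamma n\Delta_n$. If there is none, let $t^*=1-\gamma$. Define $\theta^*=\widetilde\theta_{t^*}$.

**Theorem 5** *For every fixed $\gamma\in(0,1)$,*

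$$\limsup_{n\to\infty}\ \sup_{1/n\le\varepsilon\le(1-\gamma)\varepsilon_n^*}\Big\{\frac{r_n(\theta^*,\varepsilon)}{\Delta_n}-K(\varepsilon^2)\Big\}\le\gamma .$$

*Consequently, if $\gamma=\gamma_n\to0$ slowly enough, the single estimator $\theta^*$ attains (4) for all $\varepsilon$ in the range stated there.*

**Remark 2.** For fixed $\gamma$, the proof shows that $\theta^*$ is the penalized estimator with Pinsker's weights except on a set of designs of probability at most $\exp(-cn^{1/(2\beta+1)})$. Changing it on this set reduces its constant from at least $K_P(\varepsilon^2)$ to at most $K(\varepsilon^2)+\gamma$.

**Remark 3.** The adaptation is to $\varepsilon$ only, and $\beta$ and $L$ remain known. We do not determine the second order term at or above $\varepsilon_n^*$.

## 5 Proofs of the theorems

We write $\tau=\varepsilon^2$ and $u=\varepsilon\sqrt n$. Positive constants $c,C$ do not depend on $n$, $\varepsilon$, $t$ or $m$. Norms of functions are $L_2$ norms unless marked otherwise. Note that $n\Delta_n\asymp N$ and $\mu_t\asymp N^{-\beta}$. To prove uniformity in $\varepsilon$, it suffices to treat sequences along which $\tau$ converges.

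Let $\varphi$ be the standard normal density. We use the familiar bounds

$$c\varphi(u)/(1+u)\le T(u)\le\min\{2\varphi(u)/u,\ e^{-u^2/2}\}.$$

For $0<a\le u$ and $y=u^2-a^2$, comparing $\int_a^u\varphi(x)dx$ with $\int_a^ux\varphi(x)dx$ gives

$$\frac{2\varphi(u)}u(e^{y/2}-1)\le T(a)-T(u)\le\frac{2\varphi(u)}a(e^{y/2}-1). \tag{9}$$

### 5.1 Auxiliary results

**Lemma 1** *The function $K$ is strictly increasing, and $tK(t)$ is convex. For $x\le1$,*

$$(1-h)^2=x^2(1-th^2),\qquad\rho=\frac{h(1-h)}{1-th}\le1. \tag{10}$$

*Let $h_k=h_k^t$ and $\rho_k=\rho(t,\mu_t\omega_k)$. Uniformly for $t$ bounded away from $1$,*

$$\sum_k\rho_k\sim nL\mu_t^2, \tag{11}$$

$$L\mu_t^2-\frac1{nt}\sum_k\log(1-th_k^2)\sim K(t)\Delta_n, \tag{12}$$

$$L\mu_t^2+\frac1n\sum_k\frac{h_k^2}{1-th_k}\sim\{tK(t)\}'\Delta_n, \tag{13}$$

*where (12) is extended to $t=0$ by continuity.*

**Proof.** For $0<x<1$, the function $v$ is positive, concave and strictly decreasing in $t$. Hence $\rho=x(1-x^2)/\{v(1+xv)\}$ is strictly increasing and log-convex in $t$. By Hölder's inequality the same holds for $J$, and so for $K$. It follows that $tK(t)$ is convex.

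From $t(1-x^2)=1-v^2$ we find

$$1-h=\frac{x(x+v)}{1+xv},\qquad1-th=\frac{v(x+v)}{1+xv},\qquad1-th^2=\Big(\frac{x+v}{1+xv}\Big)^2,$$

which gives (10). The function $A(t,x)=-\log(1-th^2)$ vanishes at $x=1$. Differentiating the last identity gives $x\,\partial_xA=-2t\rho$ and $\partial_tA=h^2/(1-th)$. Integration by parts, followed by differentiation in $t$, yields

$$\int_0^1A(t,y^\beta)\,dy=2\beta tJ(t),\qquad\int_0^1\partial_tA(t,y^\beta)\,dy=2\beta\{tJ(t)\}'. \tag{14}$$

Since $\omega_k\sim(\pi k)^\beta$, each sum in (11)–(13) is equivalent to the corresponding integral multiplied by $\pi^{-1}\mu_t^{-1/\beta}=nL\mu_t^2/J(t)$. This is uniform in $t$, because $\rho$, $A/t$ and $\partial_tA$ are uniformly continuous on the range in question. It remains to use $(2\beta+1)L\mu_t^2=K\Delta_n$ and $(2\beta+1)K'/K=2\beta J'/J$. ∎

The Sobolev embedding, applied on intervals of length $1/N$, gives

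$$\|\chi\|_\infty\le C\sqrt N\big(\|\chi\|+N^{-\beta}\|\chi^{(\beta)}\|\big). \tag{15}$$

In particular $\sum_{k\le N}\psi_k^2(x)\le CN$. Let $e=Z/\sqrt n$, a unit vector, and write $\zeta(\chi)=e^T\chi(X)$.

**Lemma 2** *For large $n$, $\mathbf P(\mathcal B^c)\le\exp(-c\ell)$.*

**Proof.** Take a unit vector $z\in\mathbf R^N$. The sum $z^T\zeta$ has variance one and independent centered terms bounded by $C\sqrt{N/n}$. The quantity $z^T(G-I)z$ is the average of $n$ independent centered variables whose absolute values and variances are at most $CN$. By Bernstein's inequality, each of the events $|z^T\zeta|>\sqrt\ell/2$ and $|z^T(G-I)z|>\eta/2$ has probability at most $2\exp(-c\ell)$. Take a union over a $1/4$-net of the sphere with at most $9^N$ points, and use $N=o(\ell)$. ∎

The next lemma allows us to treat $\zeta$ as Gaussian. For $\chi=\sum\chi_k\psi_k$ put

$$F(q,\chi)=\sum_k\Big\{-\log(1-q_k)+\frac{\chi_k^2}{1-q_k}\Big\}.$$

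We always assume that $0\le q_k\le\bar q$ for a fixed $\bar q<1$, and that $q_k=0$ for $k>N$.

**Lemma 3** *Let $\|\chi\|_\infty\le C\eta\sqrt n$. Then, uniformly in $q$ and $\chi$,*

$$\mathbf E\,1_{\mathcal B}\exp\Big\{\tfrac12\sum q_k\zeta_k^2+\zeta(\chi)\Big\}\le\exp\Big\{\tfrac{1+o(1)}2F(q,\chi)+e^{-N}\Big\}.$$

*If also $\|\chi\|^2\le CN$, the left-hand side is at least $\exp\{F(q,\chi)/2-o(N)\}$.*

**Proof.** We use the standard Gaussian linearization of a quadratic form. Let $z\sim\mathcal N(0,I_N)$ be independent of $X$, and put $\chi_z=\chi+\sum\sqrt{q_k}z_k\psi_k$. The exponential on the left equals $\mathbf E_z\exp\zeta(\chi_z)$.

If $\|z\|\le2\sqrt\ell$, then $|e_i|\,\|\chi_z\|_\infty\le C\eta$. Since $\chi_z$ is centered, Taylor's formula gives

$$\log\mathbf E_X\exp\zeta(\chi_z)=\{1+O(\eta)\}\|\chi_z\|^2/2. \tag{16}$$

Also, for $\kappa=1+O(\eta)$,

$$2\log\mathbf E_z\exp(\kappa\|\chi_z\|^2/2)=F(\kappa q,\sqrt\kappa\chi)=\{1+O(\eta)\}F(q,\chi). \tag{17}$$

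On $\mathcal B$, weighting by $\exp\zeta(\chi_z)$ shifts $z$ by a vector of length at most $\sqrt\ell$. Restricting $\mathbf E_z\exp\zeta(\chi_z)$ to $\|z\|\le2\sqrt\ell$ therefore removes a fraction at most $\mathbf P\{\|z\|^2>\ell\}\le\exp(-c\ell)$. The upper bound now follows from (16) and (17).

For the lower bound, restrict to $\|z\|^2\le\sqrt n$, so that $\|\chi_z\|^2\le C\sqrt n$. The Cauchy–Schwarz inequality, Lemma 2 and (16) for $2\chi_z$ give $\mathbf E_X1_{\mathcal B^c}\exp\zeta(\chi_z)\le1/2$. Since $\mathbf E_X\exp\zeta(\chi_z)\ge1$, the indicator of $\mathcal B$ costs at most a factor $2$. Under the Gaussian law weighted by $\exp(\kappa\|\chi_z\|^2/2)$, the mean of $\|z\|^2$ is $O(N)=o(\sqrt n)$. Thus the restriction on $z$ costs at most another factor $2$, and (16) and (17) finish the proof. ∎

We now compute $\widehat\theta_h$ on $\mathcal B$. Restrict $\zeta$ and $G$ to the indices with $h_k>0$. On these indices let $H=\operatorname{diag}(h_k)$ and $\Psi_{ik}=\psi_k(X_i)$. Minimization over $\nu$ gives

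$$\widehat\theta_h=\frac{w^TY}{w^TZ},\qquad w=e-g,\qquad g=\frac1n\Psi B\zeta,\qquad B=(G+H^{-1}-I)^{-1}.$$

We have $\|B\|\le2$, $B\ge H/(1+\eta)$ and $B-H=-B(G-I)H$. Therefore

$$n\|g\|^2=\sum h_k^2\zeta_k^2+O(\eta)\|\zeta\|^2,\qquad n\,e^Tg=\zeta^TB\zeta=\sum h_k\zeta_k^2+O(\eta)\|\zeta\|^2. \tag{18}$$

Moreover $w^T\Psi=\zeta^TB(H^{-1}-I)$. Put $f=\sum_{k\ge1}(1-h_k)\nu_k\psi_k$, so that $m(X)=f(X)+\Psi H\nu$. Then

$$w^Tm(X)=\zeta(f)-\zeta^TBU,\qquad U_k=\frac1n\sum_i\psi_k(X_i)f(X_i)-\int\psi_kf. \tag{19}$$

If $\nu_k=0$ whenever $h_k=0$, we also have, with $\zeta'=H^{-1}B\zeta$,

$$w^Tm(X)=\sum(1-h_k)\nu_k\zeta_k',\qquad\|\zeta'-\zeta\|\le2\eta\|\zeta\|. \tag{20}$$

By (18), $\|w\|$ and $w^Te$ tend to one uniformly on $\mathcal B$. Thus

$$\mathbf P\{|\widehat\theta_h-\theta|\ge\varepsilon\mid X\}=\mathbf P\{|\mathcal N(b,1)|\ge a\},\qquad a=\frac{u\,w^Te}{\|w\|},\quad b=\frac{w^Tm(X)}{\|w\|}. \tag{21}$$

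Here $a\sim u$. Since $(w^Te)^2/\|w\|^2\ge2w^Te-\|w\|^2=1-\|g\|^2$, we have $0\le u^2-a^2\le u^2\|g\|^2$.

### 5.2 Proof of Theorem 1

Fix a small $\delta>0$. We prove the lower bound $\{1-\delta-o(1)\}K(\tau)\Delta_n$ for the ball with $(1+\delta)L$ in place of $L$. This suffices, because $\Delta_n$ is proportional to a power of $L$. Let $R$ and $r$ be the risks of an arbitrary estimator on this ball.

*The prior.* Put $x_k=\mu_\tau\omega_k$. Take $h_k=h_k^\tau$ for $k\ge\beta$ and $h_k=0$ for $k<\beta$; this does not affect (11)–(13). Under the prior $\Gamma$, let the $\nu_k$ be independent $\mathcal N(0,s_k/n)$ with $s_k=h_k/(1-h_k)$. By (10),

$$b_k:=x_k^2s_k=\frac{h_k(1-h_k)}{1-\tau h_k^2}\le1,\qquad1-\tau b_k=\frac{1-\tau h_k}{1-\tau h_k^2}. \tag{22}$$

Define

$$Q=n\sum x_k^2\nu_k^2,\qquad\Lambda=nL\mu_\tau^2,\qquad\mathcal A=\{|Q-\Lambda|\le\delta\Lambda\},\qquad P=-\sum\log(1-\tau h_k).$$

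The conditional prior $\Gamma(\cdot\mid\mathcal A)$ is supported by the enlarged ball.

*Reduction to testing.* Let $p_\pm$ be the densities of $Y$ given $X$ under $\Gamma$ and $\theta=\pm\varepsilon$. Let $p_\pm^{\mathcal A}$ be the same densities under the conditional prior. Consider $\theta_j=2j\varepsilon$, $j=1,\dots,M$. By translation invariance, under the conditional prior,

$$\mathbf P_{\theta_j}\{\widehat\theta\ge\theta_j+\varepsilon\}+\mathbf P_{\theta_{j+1}}\{\widehat\theta<\theta_{j+1}-\varepsilon\}\ge\mathbf E\int\min(p_+^{\mathcal A},p_-^{\mathcal A}).$$

Summing over $j<M$ and letting $M\to\infty$ shows that the right-hand side is at most $R$.

Let $\pi_\pm$ be the posterior probabilities of $\mathcal A^c$ under $\Gamma$ and $\theta=\pm\varepsilon$. Then $\Gamma(\mathcal A)p_\pm^{\mathcal A}=p_\pm(1-\pi_\pm)$, and so

$$\Gamma(\mathcal A)\min(p_+^{\mathcal A},p_-^{\mathcal A})\ge\min(p_+,p_-)-\sqrt{p_+p_-}\,(\pi_++\pi_-).$$

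The densities $p_\pm$ are Gaussian, with means $\pm ue$ and inverse covariance $I-\Psi B\Psi^T/n$. Hence $\sqrt{p_-/p_+}=\exp(-uw^TY)$. Integrating over the noise and using the symmetry $\nu\mapsto-\nu$, we obtain

$$\Gamma(\mathcal A)R\ge I_1-2I_2, \tag{23}$$

where

$$I_1=\mathbf E\,1_{\mathcal B}\,T\big(\sqrt{u^2-\tau\zeta^TB\zeta}\big),\qquad I_2=e^{-u^2/2}\,\mathbf E\,1_{\mathcal B}1_{\mathcal A^c}\exp\{u^2\|g\|^2/2-uw^Tm(X)\}.$$

In $I_2$ the expectation is over $X$ and $\nu\sim\Gamma$.

*The remainder $I_2$.* Replace $1_{\mathcal A^c}$ by $\exp(\lambda Q/2)$, with $|\lambda|$ small and fixed, and integrate over $\nu$. By (18) and (20), the result on $\mathcal B$ is at most

$$\prod_k(1-\lambda b_k)^{-1/2}\exp\Big(\tfrac12\sum q_k\zeta_k^2\Big),\qquad q_k=\tau h_k^2+\frac{\tau h_k(1-h_k)}{1-\lambda b_k}+C\eta\quad(k\le N).$$

The $q_k$ are bounded away from one. By (10) and (22),

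$$(1-\lambda b_k)(1-q_k)=(1-\tau h_k)(1-\lambda\rho_k)+O(\eta).$$

Lemma 3 and (11) therefore bound the expectation over $X$ by $\exp\{(P+\lambda\Lambda+\lambda^2N)/2+o(N)\}$. For $\lambda>0$ we have

$$1_{\mathcal A^c}\le e^{-\lambda\delta\Lambda/2}\big\{e^{\lambda(Q-\Lambda)/2}+e^{-\lambda(Q-\Lambda)/2}\big\}.$$

Since $\Lambda\asymp N$, a sufficiently small $\lambda$ gives

$$I_2\le\exp(-u^2/2+P/2-cN). \tag{24}$$

*The case $\lim\tau>0$.* By (9), $T(\sqrt{u^2-y})\ge T(u)e^{y/2}$. Using $B\ge H/(1+\eta)$ and the lower bound in Lemma 3, we get $I_1\ge\exp\{-u^2/2+P/2-o(N)\}$. Thus $I_2=o(I_1)$. Markov's inequality for $\exp(\tau Q/2)$ and (22) give

$$2\log\Gamma(\mathcal A)\le-(1-\delta)\tau\Lambda+P+\sum\log(1-\tau h_k^2).$$

The term $P$ cancels in (23), and by (12)

$$2\log R\ge-u^2+(1-\delta)\tau\Lambda-\sum\log(1-\tau h_k^2)-o(N)\ge-u^2\big[1-\{1-\delta-o(1)\}K(\tau)\Delta_n\big].$$

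The claim follows because $2\log R\le-u^2/(1+r)$.

*The case $\tau\to0$.* Now $P=o(N)$. We have $\mathbf E\zeta_k^2=1$, and $\|\zeta\|^2\le CnN$ always. Hence (18), Lemma 2, (11) and (13) give

$$\mathbf E(\zeta^TB\zeta\mid\mathcal B)=\sum h_k+o(N)\sim n\Delta_n.$$

By (9) and Jensen's inequality, with some $y\sim u^2\Delta_n$,

$$I_1\ge\mathbf P(\mathcal B)\Big\{T(u)+\frac{2\varphi(u)}u(e^{y/2}-1)\Big\}.$$

Since $n^{-1}\le u^2\le n$, both $\mathbf P(\mathcal B^c)T(u)$ and $I_2$ are $o\{y\varphi(u)/u\}$. Using $\Gamma(\mathcal A)\le1$ in (23), we get

$$R\ge T(u)+\{1-o(1)\}\frac{2\varphi(u)}u(e^{y/2}-1)\ge T\Big(\sqrt{u^2-\{1-o(1)\}y}\Big).$$

The last step uses the upper bound in (9) and $e^{sy/2}-1\le s(e^{y/2}-1)$ for $0\le s\le1$. Thus $r\ge\{1-o(1)\}\Delta_n$. ∎

### 5.3 Proof of Theorem 2

Every $m\in W$ is the sum of its polynomial part $m_0=\sum_{k<\beta}\nu_k\psi_k$ and a remainder. The remainders form a compact subset of $C[0,1]$ that is bounded in the Sobolev space $W_2^1$. By Birman and Solomyak (1967), such a set has a $\delta$-net in the uniform norm with at most $\exp(C/\delta)$ elements. Put

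$$D_s=\max_{g\in\mathcal M}\{sZ^Tg-\|g\|^2/2\}=\bar w^T\bar g+\|\bar g\|^2/2\in[0,ns^2/2].$$

**Lemma 4** *For $0<\varepsilon\le s\le C$ and $m\in W$,*

$$\mathbf P\{|\bar\theta_s-\theta|\ge\varepsilon\mid X\}\le2\exp\Big(-\frac{u^2}2+\frac\varepsilon sD_s\Big),\qquad\mathbf E\exp D_s\le\exp\{n\Phi_n(s)+C\sqrt n\}.$$

**Proof.** The first bound is trivial if $\bar w=0$. Otherwise, the projection property and symmetry give $|\bar w^Tm(X)|\le\bar w^T\bar g$ and $s\bar w^TZ\ge\|\bar w\|^2>0$. An error of size $\varepsilon$ therefore requires $|\bar w^T\xi|\ge\varepsilon\bar w^TZ-\bar w^T\bar g$. The exponential Markov inequality with parameter $p=\varepsilon/s\le1$ bounds the probability of this by

$$2\exp(-u^2/2+p^2\|\bar g\|^2/2+p\bar w^T\bar g)\le2\exp(-u^2/2+pD_s).$$

For the second bound, divide $[0,1]$ into $n$ equal cells. The sample meets fewer than $2\beta$ cells with probability at most $n^{2\beta}(2\beta/n)^n$, and this event contributes $o(1)$ to $\mathbf E\exp D_s$. Otherwise the sample contains $\beta$ points at mutual distances at least $1/n$. Write $\bar g=\bar m(X)$ with $\bar m\in W$. Since $\|\bar g\|\le s\sqrt n$, Lagrange interpolation gives $\|\bar m_0\|_\infty\le Cn^\beta$.

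The part of $W$ satisfying this bound contains a deterministic $n^{-1/2}$-net with at most $\exp(C\sqrt n)$ elements. Replacing $\bar m$ by a nearest element of the net changes $sZ^T\bar m(X)-\|\bar m(X)\|^2/2$ by at most $\|\bar w\|+1/2\le C\sqrt n$. For each fixed $m$,

$$\mathbf E\exp\{sZ^Tm(X)-\|m(X)\|^2/2\}=\exp\{n\Phi_n(s,m)\}. \tag{25}$$

Summing over the net completes the proof. ∎

Lemma 4 with $s=\varepsilon$ gives the upper bound in (b). Testing $(\varepsilon,-m)$ against $(-\varepsilon,m)$ gives $2R_n\ge\mathbf E\,T(\|\varepsilon Z-m(X)\|)$. Now use $T(x)\ge cn^{-1}(e^{-x^2/2}-e^{-n^2/2})$ and (25), and take the supremum over $m$. This proves (b).

For (a) and (c) we need two facts. By Taylor's formula and (2), for bounded $\varepsilon$ and $m\in W$ with $\|m\|_\infty\le1$,

$$\Phi_n(\varepsilon,m)=\{(\varepsilon^2-1)/2+O(\|m\|_\infty)\}\|m\|^2. \tag{26}$$

Also, for each $\delta>0$,

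$$\sup\Big\{\int e^{-m^2/4}:\ m\in W,\ \|m\|_\infty\ge\delta\Big\}<1. \tag{27}$$

On bounded parts of $W$, (27) follows by compactness. As $\|m\|_\infty\to\infty$ the integral tends to zero, since for nonzero polynomials $m_0$ of bounded degree the measure of $\{|m_0|\le s\|m_0\|_\infty\}$ tends to zero uniformly as $s\to0$.

By (26), $\varepsilon_n^*\le1$. The same formula gives $\Phi_n(\varepsilon,m)\le0$ if $\varepsilon\le1/2$ and $\|m\|_\infty\le\delta$, for a small $\delta$. For the other $m$ we have $\Phi_n(\varepsilon,m)\le\varepsilon^2+\log\int e^{-m^2/4}$, which is negative for small $\varepsilon$ by (27). Hence $\varepsilon_n^*\ge c$. Under the additional condition in (a), Jensen's inequality gives $\Phi_n(1,m)\le0$ for all $m$. This proves (a).

Since $\Phi_n$ is nondecreasing on $[0,\infty)$, it suffices to prove (c) for $\varepsilon=(1+\gamma)\varepsilon_n^*$. Put $\varepsilon'=(1+\gamma/2)\varepsilon_n^*$ and $d=c\gamma/4$, with $c$ from (a). If $\varepsilon\ge1+d$, apply (26) to a small fixed multiple of $\psi_1$. Otherwise $\varepsilon'\le1-d$. Choose $m\in W$ with $\Phi_n(\varepsilon',m)>0$. By (26), $\|m\|_\infty$ is bounded away from zero, and by (27) so is $-\Phi_n(0,m)$. Convexity gives $\Phi_n(\varepsilon,m)\ge-(\varepsilon/\varepsilon'-1)\Phi_n(0,m)\ge c_\gamma$. ∎

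### 5.4 Proof of Theorem 3

For $m\in W$ and the weights $h^t$, identity (10) gives

$$\sum_k\frac{(1-h_k^t)^2\nu_k^2}{1-t(h_k^t)^2}\le L\mu_t^2. \tag{28}$$

Thus the function $f$ in (19) satisfies $\|f\|\le CN^{-\beta}$. Also $\|f^{(\beta)}\|^2\le L$, so (15) gives $\|f\|_\infty\le CN^{1/2-\beta}\le C\eta$.

**Lemma 5** *For the weights $h^t$, uniformly in $t$, $q$, $m\in W$ and $0\le s\le C\sqrt n$,*

$$\mathbf E\,1_{\mathcal B}\exp\Big(\tfrac12\sum q_k\zeta_k^2\Big)\cosh\{s\,w^Tm(X)\}\le\exp\Big\{\tfrac{1+o(1)}2F(q,sf)+e^{-N}\Big\}.$$

**Proof.** By (19) and the convexity of $\log\cosh$, on $\mathcal B$

$$\cosh\{s\,w^Tm(X)\}\le\cosh^{1-\eta}\{s\zeta(f)/(1-\eta)\}\,\cosh^\eta(\lambda\|U\|),\qquad\lambda=2s\sqrt\ell/\eta.$$

Pinelis and Sakhanenko (1986) proved that independent centered vectors $V_i$ in a Hilbert space satisfy

$$\mathbf E\cosh\Big\|\sum V_i\Big\|\le\prod\mathbf E\big(e^{\|V_i\|}-\|V_i\|\big).$$

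The vector $\lambda U$ is such a sum, with

$$\|V_i\|\le C\lambda\sqrt N\|f\|_\infty/n\le C\|f\|_\infty\le1,\qquad\sum\mathbf E\|V_i\|^2\le C\lambda^2N\|f\|^2/n\le Cs^2\|f\|^2.$$

Hence $\mathbf E\cosh(\lambda\|U\|)\le\exp(Cs^2\|f\|^2)\le\exp\{CF(q,sf)\}$. Apply Hölder's inequality with exponents $1/(1-\eta)$ and $1/\eta$, and bound the first factor by Lemma 3. ∎

**Lemma 6** *There is a deterministic sequence $\kappa_n\to1$ with the following property. Let $t$ be a function of $X$, let $n^{-1}\le\varepsilon\le(1-\gamma)\varepsilon_n^*$, and let $d_n\asymp\Delta_n$. Suppose that for all $m\in W$*

$$\mathbf E\,1_{\mathcal B}\exp(u^2\|g\|^2/2)\cosh\{\kappa_nu\,w^Tm(X)\}\le\exp(u^2d_n/2), \tag{29}$$

*where $g$ and $w$ correspond to $h^t$. Then $r_n(\widetilde\theta_t,\varepsilon)\le\{1+o(1)\}d_n$.*

**Proof.** The probability in (21) is even in $b$, with derivative $2\varphi(a)e^{-b^2/2}\sinh(ab)$. It is therefore at most $T(a)+2\varphi(a)\{\cosh(ab)-1\}/a$. By (9), this is at most

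$$T(u)+\frac{2\varphi(u)}a\big\{e^{(u^2-a^2)/2}\cosh(ab)-1\big\}.$$

Uniformly on $\mathcal B$ we have $a\sim u$, $0\le u^2-a^2\le u^2\|g\|^2$ and $|ab|\le\kappa_nu|w^Tm(X)|$ for a suitable $\kappa_n\to1$.

Since $\Phi_n(\varepsilon_n^*)=0$, Lemmas 2 and 4 and Hölder's inequality bound the contribution of $\mathcal B^c$ by

$$2e^{-u^2/2}\,\mathbf P(\mathcal B^c)^\gamma\,(\mathbf E\exp D_{\varepsilon_n^*})^{1-\gamma}\le\exp(-u^2/2-c\ell).$$

Terms carrying a factor $\exp(-c\ell)$ are negligible because $n^{-1}\le u^2\le n$. Consequently

$$R_n\le T(u)+\{1+o(1)\}\frac{2\varphi(u)}u(e^{u^2d_n/2}-1)\le T\Big(u\sqrt{1-\{1+o(1)\}d_n}\Big).$$

The last step uses $s(e^y-1)\le e^{sy}-1$ for $s\ge1$ and the lower bound in (9). ∎

To prove Theorem 3, take $t=\tau$. By (18), we can bound the left-hand side of (29) by Lemma 5 with $q_k=\tau(h_k^2+C\eta)$ for $k\le N$ and $s=\kappa_nu$. By (28) and (12),

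$$F(q,sf)\le\{1+o(1)\}\Big\{u^2L\mu_\tau^2-\sum\log(1-\tau h_k^2)\Big\}+O(\eta\tau N)=\{1+o(1)\}u^2K(\tau)\Delta_n.$$

Since $e^{-N}=o(u^2\Delta_n)$, Lemma 6 gives the result. ∎

### 5.5 Proof of Theorem 4

Take $m=\sqrt L\,\psi_\beta/\omega_\beta$ and put $\chi=u\mu\sqrt L\,\psi_\beta$, so that $\|\chi\|_\infty\le C\sqrt N$. The probability in (21) is at least $cn^{-1/2}\exp\{-(a-b)^2/2\}$. By (18) and (20), uniformly on $\mathcal B$,

$$u^2-a^2=u^2\frac{\|g\|^2-(e^Tg)^2}{\|w\|^2}=\tau\sum h_k^2\zeta_k^2+o(1)\|\zeta\|^2,$$

$$ab=\zeta(\chi)+o(1)\sqrt N\|\zeta\|,\qquad b^2=o(1)\|\zeta\|^2.$$

Put $V=\tau\sum h_k^2\zeta_k^2/2+\zeta(\chi)$. For some $\delta_n\downarrow0$ we obtain

$$R_ne^{u^2/2+o(N)}\ge\mathbf E\,1_{\mathcal B}e^{V-\delta_n\|\zeta\|^2}\ge\frac{(\mathbf E\,1_{\mathcal B}e^V)^2}{\mathbf E\,1_{\mathcal B}e^{V+\delta_n\|\zeta\|^2}}\ge\exp\{F(\tau h^2,\chi)/2-o(N)\}.$$

Here we used the Cauchy–Schwarz inequality and both parts of Lemma 3. Since $h_\beta\to1$, it follows that

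$$r_n\ge\frac{L\mu^2}{1-\tau}-\frac1{\pi n\tau\mu^{1/\beta}}\int_0^1\log\{1-\tau(1-y^\beta)^2\}\,dy-o(\Delta_n).$$

The minimum over $\mu$ of the first two terms together is $K_P(\tau)\Delta_n$.

A change of variable gives

$$2\beta tJ(0)K_P(t)^{(2\beta+1)/(2\beta)}=-\int_0^\infty\log\big\{1-t[1-\sqrt{1-t}\,y^\beta]_+^2\big\}\,dy.$$

By (10), $h(t,x)<1-x\sqrt{1-t}$ for $t,x\in(0,1)$. By (14), the right-hand side therefore exceeds $2\beta tJ(t)$, and so $K_P>K$. Finally, $\int_0^1(1-y^\beta)^2dy=2\beta J(0)$ gives $K_P(t)\ge(1-t)^{-1/(2\beta+1)}$, while $K$ is bounded. ∎

### 5.6 Proof of Theorem 5

We verify (29) for $t=t^*$. Let $M_t$ be the part of its left-hand side that comes from the event $\{t^*=t\}$. Note that $\tau\le1-\gamma$.

*The case $\lim\tau>0$.* We first show that on $\{t^*=t\}$

$$(\tau-t)S(t)\le\gamma\tau n\Delta_n+o(1)(N+\|\zeta\|^2), \tag{30}$$

with a deterministic $o(1)$. If $t<\tau$, then $t$ is not the last grid point, so $S(t)\le\gamma n\Delta_n$. If $t>\tau$, the preceding grid point $t'$ has $S(t')>0$. Since $\mu_t/\mu_0=K(t)^{1/2}$ and $h$ is uniformly continuous for $t\le1-\gamma$, we have $\max_k|h_k^t-h_k^{t'}|=o(1)$. Hence $S(t)\ge-o(1)(N+\|\zeta\|^2)$. This proves (30).

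Write $h_k=h_k^t$. By (18) and (30), on $\mathcal B\cap\{t^*=t\}$ and for some $\delta_n\downarrow0$,

$$u^2\|g\|^2\le\sum_{k\le N}(th_k^2+\delta_n)\zeta_k^2+(\tau-t)\sum\frac{h_k^2}{1-th_k}+\gamma\tau n\Delta_n+o(N).$$

Lemma 5 and (28) now give

$$2\log M_t\le-\sum\log(1-th_k^2)+\tau nL\mu_t^2+(\tau-t)\sum\frac{h_k^2}{1-th_k}+\gamma\tau n\Delta_n+o(N).$$

By (12) and (13), the right-hand side equals

$$n\Delta_n\big[tK(t)+(\tau-t)\{tK(t)\}'+\gamma\tau+o(1)\big].$$

The first two terms in the bracket form a tangent to the convex function $tK(t)$, so their sum is at most $\tau K(\tau)$. Summing over the $O(\log n)$ grid points yields (29) with $d_n=\{K(\tau)+\gamma+o(1)\}\Delta_n$.

*The case $\tau\to0$.* Apply Lemma 5 with $q_k=\tau\{(h_k^0)^2+C\eta\}$. Together with (28) and (13) at $t=0$, it gives

$$M_0\le\exp[\{1+o(1)\}u^2\Delta_n/2].$$

Next apply Markov's inequality and Lemma 3 with $q_k=\lambda(h_k^0)^2$ and $\chi=0$. For a small fixed $\lambda>0$,

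$$\mathbf P(\mathcal B,\ t^*>0)\le\exp\{-\lambda\gamma n\Delta_n/2+\lambda^2N+o(N)\}\le e^{-cN}.$$

For $t>0$, the Cauchy–Schwarz inequality, $\cosh^2y\le\cosh2y$ and Lemma 5 give $M_t\le\exp(-cN+C\tau N+1)$. The sum of these terms is $o(u^2\Delta_n)$. Thus (29) holds with $d_n\sim\Delta_n$.

In both cases Lemma 6 gives the first assertion. The second follows by applying it with $\gamma=1/j$ and letting $j=j(n)$ tend to infinity slowly enough. ∎
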